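# CENTRAL LIMIT THEOREMS FOR SUB-GAUSSIAN NOISE IN INCOHERENT LIBRARIES OF BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrando and Pyke showed that the Gaussian thresholds of best basis denoising remain valid for strict sub-Gaussian white noise. We prove that, in all but a bounded number of bases of any sufficiently incoherent library, most coefficients of such a noise are in fact nearly Gaussian. The bases are deterministic, and no independence, symmetry or concentration of measure is assumed. General sub-Gaussian noise gives Gaussian scale mixtures. For an arbitrary square integrable vector, most coefficients are nearly Gaussian conditionally on a noisy observation, for most noise levels. The rates are logarithmic in the coherence. For strict sub-Gaussian white noise in $\mathbb R^n$ we also show that $O(n)$ spherical caps cover the non-Gaussian directions, and we prove an oracle inequality with leading constant one and an additive remainder for averages of smooth shrinkage estimators over incoherent bases.

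Key words: Signal Denoising. Libraries of Bases. Strict sub-Gaussian Noise. Central Limit Theorem. Unbiased Risk Estimation.

Subject classification: 42C40, 60F05, 62G08, 94A12

## 1. Introduction

This paper concerns the distribution of noise after a change of basis. A signal $s\in\mathbb R^n$ is observed as $y=s+z$, and is estimated by shrinking the coefficients of $y$ in orthonormal bases taken from a library. Upper bounds for the error need only the tails of the coefficients $\langle z,e\rangle$. Exact risks, and the tuning of an estimator by an unbiased estimate of its risk, need their laws.

Donoho and Johnstone [1] proved an oracle inequality for this problem in Gaussian white noise. Ferrando and Pyke [2] extended it to every $z$ such that

$$\mathbb E\,zz^T=\sigma^2\,\mathrm{Id},\qquad \mathbb E\exp\langle u,z\rangle\le \exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^n. \tag{1}$$

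These conditions are invariant under rotations and say nothing about independence. They allow discrete laws and mixtures for which concentration of measure fails.

We show that (1) nevertheless implies a central limit theorem in every incoherent library. If the vectors of $K$ different orthonormal bases have inner products at most $\mu$ in absolute value, then the average distance of the $Kn$ noise coefficients from $N(0,\sigma^2)$ tends to zero with $\mu+1/K$. The bound depends neither on $n$ nor on the law of $z$ (Theorem 2). The same theorem applies to the Haar wavelet packet table: at any fixed accuracy, the noise can be non-Gaussian on only a bounded number of levels.

The weaker hypothesis that $z$ be merely sub-Gaussian is singled out in [2] as the natural one. Under it the coefficients approach Gaussian scale mixtures, so the role of strictness is to make the variances constant. Behind this lies a statement about all square integrable random vectors: after a noisy observation, at most noise levels, the conditional laws of most library coefficients are nearly Gaussian (Theorem 3).

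Under (1) we prove two further results. Stein's risk estimate can be used to select an average of shrinkage estimators over incoherent bases, with leading constant one in the oracle inequality (Theorem 4). Also, for each accuracy there are $O(n)$ unit vectors such that every direction nearly orthogonal to all of them gives a nearly Gaussian coefficient (Theorem 5). This is Lindeberg's theorem, with (1) in place of independence and these vectors in place of the coordinate axes.

The idea is the following. Apply a scalar function to every library coefficient of $z$ and synthesize a vector $V(z)$ from the results. Incoherence allows us to write $V(z)$ as an affine function of $z$ plus a controlled error. The coefficients of the affine function can be computed from two very noisy copies of $z$. Such copies carry little information, and under (1) little information hardly changes the mean or the covariance. Stein's identity for affine maps involves only these two moments, so it passes to $V$.

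Section 2 reviews earlier work and Section 3 fixes the definitions. Theorems 2 and 3 are proved in Section 4, Theorem 4 in Section 5 and Theorem 5 in Section 6. Section 7 discusses the limits of the results. Appendix A contains information inequalities and examples, and Appendix B contains three auxiliary lemmas.

## 2. Summary of Known Results

We write $x_e=\langle x,e\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants which may change from line to line, and $\gamma$ is a standard normal variable independent of everything else.

### 2.1. Denoising

The main result of [2] gives the following. The Gaussian case is in [1].

**Theorem 1.** *Let $z$ satisfy (1), and let a library $\mathcal L$ contain $M\ge15$ distinct vectors. Hard thresholding in an empirically chosen basis gives an estimate $\hat s$ such that, with probability at least $1-3/M$,*

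$$\|\hat s-s\|^2\le C\log M\ \min_{\mathcal B\in\mathcal L}\sum_{e\in\mathcal B}\min(s_e^2,\sigma^2).$$

When the oracle risk is proportional to $n\sigma^2$, this bound exceeds the risk of the raw data. In that range one uses Stein's unbiased risk estimate [3, 4], which rests on the Gaussian law. It was extended in [5] to noise with suitable Stein kernels or zero bias couplings.

### 2.2. Gaussian approximation

The central limit theorems for prescribed directions known to us use structure in the noise. Examples are independence, stationarity with conditions on the cumulants [6], and reflection symmetry [7]. Strictly sub-Gaussian variables and their independent sums are studied in [8, 9].

The theorem of Sudakov [10] needs no such structure. If $z$ is white and $\|z\|^2/n$ is concentrated, then $\langle z,u\rangle$ is nearly Gaussian for most $u$ in the uniform measure on the sphere. Without the concentration one gets scale mixtures. See [11, 12] for developments and [13] for conditional versions. These results concern random directions. Under Sudakov's hypotheses the conclusion can fail at every vector of an incoherent library (Example 3 in Appendix A).

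We measure errors in the Wasserstein distance

$$d(X,Y)=\sup\{|\mathbb E\phi(X)-\mathbb E\phi(Y)|:\ \phi\text{ is 1-Lipschitz}\},$$

and use the same notation for laws. Let $\mathcal F$ be the class of $C^1$ functions with $|f|\le1$, $|f'|\le1$ and $f'$ 1-Lipschitz. For 1-Lipschitz $\phi$, Stein's equation $f'(x)-xf(x)=\phi(x)-\mathbb E\phi(\gamma)$ has a solution with $|f|\le2$, $|f'|\le1$ and $f'$ 2-Lipschitz [14, Lemma 2.4]. After rescaling, for integrable $X$ and $v>0$,

$$d(X,\sqrt v\,\gamma)\le 2\max(1,1/v)\,\sup_{f\in\mathcal F}\mathbb E\big(Xf(X)-vf'(X)\big). \tag{2}$$

## 3. Sub-Gaussian Noise and Coherence

**Definition 1.** A random vector $z$ is *$\tau$-sub-Gaussian* if $\mathbb E\exp\langle u,z\rangle\le\exp(\tau^2\|u\|^2/2)$ for all $u$. It is *strict sub-Gaussian white noise of level $\sigma$* if (1) holds.

The second notion is equivalent to Definition 6 of [2]. A $\tau$-sub-Gaussian vector is centered and satisfies $\mathbb E\|z\|^2\le n\tau^2$.

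Let $\mathcal L=(\mathcal B_1,\dots,\mathcal B_K)$ be a library of orthonormal bases of $\mathbb R^n$. Sums over $e$ run over its $Kn$ vectors, counted with multiplicity.

**Definition 2.** The *mean coherence* of $\mathcal L$ is

$$\theta(\mathcal L)=\frac1{K^2n}\sum_{e,e'}|\langle e,e'\rangle|^3 .$$

For $0<\theta\le1$ we set $\Delta=\Delta(\theta)=(1+\log(1/\theta))^{-1/4}$.

Let $\mu_{ab}$ be the largest value of $|\langle e,e'\rangle|$ with $e\in\mathcal B_a$ and $e'\in\mathcal B_b$. Parseval's identity gives

$$\frac1K\le\theta(\mathcal L)\le\frac1{K^2}\sum_{a,b}\mu_{ab}\le1. \tag{3}$$

**Remark 1.** If $\mu_{ab}\le\mu$ for $a\ne b$, then $\theta(\mathcal L)\le\mu+1/K$. Level $a$ of the Haar wavelet packet table consists of vectors with entries $\pm2^{-a/2}$ on a block of length $2^a$. Hence $\mu_{ab}\le2^{-|a-b|/2}$, and any $K$ distinct levels have mean coherence at most $6/K$.

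## 4. Library of Bases and Gaussian Approximation

Our two main results follow.

**Theorem 2.** *Let $\theta(\mathcal L)\le\theta\le1$.*

*(a) If $z$ is $\tau$-sub-Gaussian, there are random variables $\rho_e\ge0$, independent of $\gamma$, such that*

$$\frac1{Kn}\sum_e d(z_e,\rho_e\gamma)\le C\tau\,\Delta^{1/6}.$$

*(b) If $z$ is strict sub-Gaussian white noise of level $\sigma$, then*

$$\frac1{Kn}\sum_e d(z_e,\sigma\gamma)\le C\sigma\,\Delta .$$

**Theorem 3.** *Let $\theta(\mathcal L)\le\theta\le1$, let $x$ be any square integrable random vector in $\mathbb R^n$, and let $\nu>0$. For $1\le r\le2$ put $y_r=x+\nu r^{-1/2}g$, with $g$ an independent standard Gaussian vector. Let $d_e(r)$ be the distance between the conditional law of $x_e$ given $y_r$ and the Gaussian law with the same mean and variance. Then*

$$\int_1^2\frac1{Kn}\sum_e\mathbb E\,d_e(r)\,dr\le C\nu\,\Delta^{1/3}.$$

In the setting of Theorem 2(b), call a basis $\mathcal B$ *$\varepsilon$-exceptional* if $n^{-1}\sum_{e\in\mathcal B}d(z_e,\sigma\gamma)>\varepsilon\sigma$. Apply the theorem and Remark 1 to the library formed by the exceptional bases. This gives the following.

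**Corollary 1.** *Let $z$ be strict sub-Gaussian white noise, $0<\varepsilon\le1$ and $K_\varepsilon=\exp(C\varepsilon^{-4})$. A library of any size with $\mu_{ab}\le1/K_\varepsilon$ for $a\neq b$ has at most $K_\varepsilon$ bases which are $\varepsilon$-exceptional. The same bound holds for the levels of the Haar wavelet packet table.*

The proofs rest on an approximate Stein identity. We write $I(z;W)$ for mutual information, with natural logarithms.

**Proposition 1.** *Let $z$ be square integrable and let $W$ be a random element on the same probability space. Let $D$ be a deterministic positive semidefinite matrix, $\lambda=\|D\|$, and let $P$ project orthogonally onto its range. Let the vectors $b_k$ and the real $C^2$ functions $h_k$, $1\le k\le N$, depend measurably on $W$. For $R>0$ put*

$$\xi_k=\langle z,b_k\rangle,\qquad f_k(x)=\mathbb E_\gamma\, h_k(x+R\|b_k\|\gamma).$$

*Assume that, for constants $T$, $H$ and $m$,*

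$$\sum_kb_kb_k^T=D,\qquad\sum_{k,l}|\langle b_k,b_l\rangle|^3\le T,\qquad|h_k''|\le H,\qquad|f_k'|\le1,$$

$$\mathbb E\sum_k\xi_k^2\le m,\qquad\mathbb E\sum_kf_k(\xi_k)^2\le m .$$

*Let $\zeta=Pz+Rg$ and $\zeta'=Pz+Rg'$, where $g,g'$ are standard Gaussian vectors in the range of $P$, independent of each other and of $(z,W)$. Put $\Gamma=\sqrt{\lambda m}+R^2H\sqrt T$. Then*

$$\Big|\mathbb E\sum_k\big\{\xi_kf_k(\xi_k)-\mathbb E(\xi_k^2\mid W,\zeta')f_k'(\xi_k)\big\}\Big|\le2\Gamma\,\big(\mathbb E\|\mathbb E(z\mid W,\zeta,\zeta')\|^2\big)^{1/2}. \tag{4}$$

*If also $z$ is strict sub-Gaussian white noise of level one, $m=\operatorname{tr}D$ and $I\ge I(z;W)+R^{-2}\operatorname{rank}D$, then*

$$\Big|\mathbb E\sum_k\big\{\xi_kf_k(\xi_k)-\|b_k\|^2f_k'(\xi_k)\big\}\Big|\le C\big(\Gamma\sqrt I+\lambda I\big). \tag{5}$$

*Proof.* Put $a_k=\mathbb E(f_k'(\xi_k)\mid W,\zeta')$ and

$$V=\sum_kf_k(\xi_k)b_k,\qquad J=\sum_kf_k'(\xi_k)b_kb_k^T,\qquad A=\mathbb E(J\mid W,\zeta')=\sum_ka_kb_kb_k^T .$$

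The expectation on the left of (4) equals $\mathbb E\langle z,V-Az\rangle$. We have $|a_k|\le1$ and $\|\sum_kc_kb_k\|^2\le\lambda\sum_kc_k^2$ for all real $c_k$. Therefore

$$\mathbb E\|V\|^2\le\lambda m,\qquad\mathbb E\|Az\|^2\le\lambda m. \tag{6}$$

We first compare $A$ with $J$. The matrix $\hat J=\sum_kh_k'(\langle\zeta',b_k\rangle)b_kb_k^T$ is a function of $(W,\zeta')$, and its mean given $(z,W)$ is $J$. By Lemma 2 in Appendix B, the conditional covariance of its $k$th and $l$th coefficients is at most $R^2H^2|\langle b_k,b_l\rangle|$ in absolute value. The Frobenius product of $b_kb_k^T$ and $b_lb_l^T$ is $\langle b_k,b_l\rangle^2$. Since conditional expectation minimizes the mean square error,

$$\mathbb E\|J-A\|_F^2\le\mathbb E\|J-\hat J\|_F^2\le R^2H^2T. \tag{7}$$

We next estimate $V$ from the other copy. Write

$$\hat V=\sum_kh_k(\langle\zeta,b_k\rangle)b_k=V+RJg+\rho,\qquad\rho=\sum_kF_k(\langle g,b_k\rangle)b_k,$$

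where $F_k(w)=h_k(\xi_k+Rw)-f_k(\xi_k)-Rwf_k'(\xi_k)$. Given $(z,W)$, both $F_k(\langle g,b_k\rangle)$ and $F_k'(\langle g,b_k\rangle)$ have mean zero, and $|F_k''|\le R^2H$. The second part of Lemma 2 gives

$$\mathbb E\|\rho\|^2\le R^4H^2T. \tag{8}$$

Now consider

$$Z=\hat V-A\zeta=(V-Az)+R(J-A)g+\rho .$$

This vector is a function of $(W,\zeta,\zeta')$. Its last two terms have mean zero given $(z,W,g')$. Consequently

$$\mathbb E\langle z,V-Az\rangle=\mathbb E\langle z,Z\rangle=\mathbb E\big\langle\mathbb E(z\mid W,\zeta,\zeta'),Z\big\rangle .$$

By independence, $\mathbb E\|(J-A)g\|^2=\mathbb E\|J-A\|_F^2$. Thus (6)–(8) give $(\mathbb E\|Z\|^2)^{1/2}\le2\Gamma$, and the Cauchy–Schwarz inequality proves (4).

For (5) we use Lemma 1 in Appendix A. Part (c) gives $I(z;W,\zeta,\zeta')\le I$, so by part (a) the right side of (4) is at most $2\Gamma\sqrt{2I}$. Since $\mathbb E\operatorname{tr}J=\mathbb E\operatorname{tr}A$, the expectations in (4) and (5) differ by $\mathbb E(\langle z,Az\rangle-\operatorname{tr}A)$. As $-D\preceq A\preceq D$, part (b) bounds this difference by $6\sqrt{\lambda mI}+8\lambda I$. □

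We now specialize to a library with mean coherence at most $\theta$ and to functions $f_e\in\mathcal F$. Both the library and the functions may depend on $W$. Assume $\mathbb E\|z\|^2\le n$ and take

$$D=K\,\mathrm{Id},\qquad m=Kn,\qquad T=\theta K^2n,\qquad R^4=\max\big(1,\tfrac14\log(1/\theta)\big). \tag{9}$$

Then $1/R\le C\Delta$. Lemma 3 replaces $f_e$ by a function $\tilde f_e$ of the form required in Proposition 1, with $H=C\exp(R^4)$. The replacement changes the expectations in (4) and (5) by at most $CKn/R$. Our choice of $R$ gives $R^2H\sqrt\theta\le C$, so $\Gamma\le CK\sqrt n$. Hence (4) yields

$$\frac1{Kn}\Big|\mathbb E\sum_e\big\{z_ef_e(z_e)-\mathbb E(z_e^2\mid W,\zeta')f_e'(z_e)\big\}\Big|\le\frac CR+C\Big(\frac1n\mathbb E\|\mathbb E(z\mid W,\zeta,\zeta')\|^2\Big)^{1/2}. \tag{10}$$

For strict sub-Gaussian white noise of level one, (5) yields

$$\frac1{Kn}\Big|\mathbb E\sum_e\big\{z_ef_e(z_e)-f_e'(z_e)\big\}\Big|\le C\Big(\Delta+\sqrt{I(z;W)/n}\Big). \tag{11}$$

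The term linear in $I(z;W)/n$ has been absorbed, because the left side of (11) never exceeds 2.

*Proof of Theorem 3.* By scaling, let $\nu=1$. Take an independent standard Brownian motion $\beta$ in $\mathbb R^n$, and put $Y_r=rx+\beta_r$ and $\mathcal G_r=\sigma(Y_u:u\le r)$. The bridge $(Y_u-uY_r/r)_{u\le r}$ is independent of $(x,Y_r)$. So we may take $y_r=Y_r/r$ and condition on $\mathcal G_r$ in place of $y_r$.

Let $X=x-\mathbb E(x\mid\mathcal G_1)=\mathbb E(\beta_1\mid\mathcal G_1)-\beta_1$. For every unit vector $e$,

$$\mathbb EX_e^2\le1,\qquad\mathbb EX_e^4\le48 .$$

For square integrable $U$, write $\partial_{r,u}U=\mathbb E(U\mid\mathcal G_{r+u})-\mathbb E(U\mid\mathcal G_r)$. The function $\varphi(r)=\mathbb E[\mathbb E(U\mid\mathcal G_r)^2]$ is nondecreasing, with values in $[0,\mathbb EU^2]$. Hence

$$\int_1^2\mathbb E(\partial_{r,u}U)^2\,dr=\int_1^2\big(\varphi(r+u)-\varphi(r)\big)dr\le u\,\mathbb EU^2. \tag{12}$$

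Fix $r\in[1,2]$ and let $\delta=R^{-2}$, with $R$ as in (9). We apply (10) with

$$W=(Y_u)_{u\le r},\qquad z=x-\mathbb E(x\mid\mathcal G_r)=X-\mathbb E(X\mid\mathcal G_r),$$

$$\zeta'=\frac{Y_{r+\delta}-Y_r}{\delta}-\mathbb E(x\mid\mathcal G_r),\qquad\zeta=\frac{Y_{r+2\delta}-Y_{r+\delta}}{\delta}-\mathbb E(x\mid\mathcal G_r).$$

These two vectors have the required form $z+Rg'$ and $z+Rg$. By the independence of bridges again, $\mathbb E(z\mid W,\zeta,\zeta')=\partial_{r,2\delta}X$. With $v_e=\mathbb E(z_e^2\mid\mathcal G_r)$ we also have

$$\mathbb E(z_e^2\mid W,\zeta')-v_e=\partial_{r,\delta}(X_e^2)-2\,\mathbb E(X_e\mid\mathcal G_r)\,\partial_{r,\delta}X_e. \tag{13}$$

By (12) and Cauchy–Schwarz, the $L^1$ norm of (13) has integral over $r\in[1,2]$ at most $C\sqrt\delta$. The same bound holds for the integral of the right side of (10).

Put

$$S_e(r)=\sup_{f\in\mathcal F}\mathbb E\big(z_ef(z_e)-v_ef'(z_e)\mid\mathcal G_r\big)\ge0.$$

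The supremum may be restricted to a countable subset of $\mathcal F$ which is dense for locally uniform convergence of $f$ and $f'$. Near maximizers $f_e$ can therefore be chosen $\mathcal G_r$-measurably. Inserting them in (10) gives

$$\int_1^2\frac1{Kn}\sum_e\mathbb ES_e(r)\,dr\le\frac CR\le C\Delta .$$

Let $v_0=\Delta^{2/3}\le1$. If $v_e\le v_0$, then $d_e(r)\le2\sqrt{v_0}$. Otherwise (2) gives $d_e(r)\le2S_e(r)/v_0$. Averaging proves the theorem. □

*Proof of Theorem 2.* (a) Let $\tau=1$ and apply Theorem 3 to $x=z$ with $\nu=\Delta^{-1/6}$. Choose $r$ for which the average of $\mathbb Ed_e(r)$ is at most $C\Delta^{1/6}$. Put $\bar z=\mathbb E(z\mid y_r)$ and $\rho_e^2=\operatorname{Var}(z_e\mid y_r)$. Conditioning on $y_r$ shows that

$$d(z_e,\rho_e\gamma)\le\mathbb Ed_e(r)+\mathbb E|\bar z_e| .$$

Lemma 1 gives $I(z;y_r)\le n/\nu^2$ and $\mathbb E\|\bar z\|^2\le2n/\nu^2$. By Parseval's identity, the average of $\mathbb E|\bar z_e|$ is at most $\sqrt2\,\Delta^{1/6}$.

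(b) Let $\sigma=1$. Use (11) with $W$ constant, maximize over each $f_e$ separately, and apply (2) with $v=1$. □

**Remark 2.** Decomposing a law by a noisy observation of low information is due to Eldan [15]; see also El Alaoui and Montanari [16]. Those papers control the conditional covariance. The idea of playing redundancy against the information in a small observation was suggested by the argument of Katz and Trevisan [17] for locally decodable codes.

## 5. Denoising with Gaussian Risks

In this section $y=s+z$, where $z$ is strict sub-Gaussian white noise of level one. For a basis $\mathcal B$ and a function $\psi$, define

$$\hat s_{\mathcal B,\psi}=y+\sum_{e\in\mathcal B}\psi(y_e)e,\qquad\mathcal R(s,\mathcal B,\psi)=\mathbb E\|\hat s_{\mathcal B,\psi}-s\|^2 .$$

Let $\mathcal R_G$ denote the same risk in standard Gaussian noise. Fix $B\ge1$.

**Corollary 2.** *Suppose that $\mathcal B$ is not $\varepsilon$-exceptional. For every signal $s$ and every $B$-Lipschitz $\psi$ with $|\psi|\le B$,*

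$$|\mathcal R(s,\mathcal B,\psi)-\mathcal R_G(s,\mathcal B,\psi)|\le CB^2n\sqrt\varepsilon .$$

This includes soft thresholding at any level up to $B$.

*Proof.* The loss in coordinate $e$ is $z_e^2+2z_e\psi(s_e+z_e)+\psi^2(s_e+z_e)$. The first term has mean one under both laws. Couple $z_e$ with a standard normal $w$ so that $\mathbb E|z_e-w|=d_e:=d(z_e,\gamma)\le2$. Replacing $z_e$ by $w$ changes the other two terms by at most

$$(2B+2B^2)|z_e-w|+2B|w|\min(2,|z_e-w|).$$

This has mean at most $CB^2\sqrt{d_e}$. Sum over $e$ and use Jensen's inequality. □

We now let the data choose. A *plan* $\pi$ is a list of $K$ pairs $(\mathcal B_a,\psi_a)$ with $\psi_a/B\in\mathcal F$. Its estimator and its Stein score are

$$\hat s_\pi=\frac1K\sum_a\hat s_{\mathcal B_a,\psi_a},\qquad U(\pi)=n+\frac1K\sum_a\sum_{e\in\mathcal B_a}(\psi_a^2+2\psi_a')(y_e).$$

Averages of best basis estimates were considered in [18].

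**Theorem 4.** *Let $\Pi$ be a finite set of plans, and assume that the bases of each plan have mean coherence at most $\theta\le1$. Let $\hat\pi$ minimize $U$ over $\Pi$. For every $s$ and every strict sub-Gaussian white noise of level one,*

$$\mathbb E\|\hat s_{\hat\pi}-s\|^2\le\min_{\pi\in\Pi}\frac1K\sum_a\mathcal R(s,\mathcal B_a,\psi_a)+CB^2n\Big(\Delta+\sqrt{\frac{\log|\Pi|}n}\Big). \tag{14}$$

*The same inequality holds with $\mathcal R_G$ in place of $\mathcal R$.*

*Proof.* Let $\ell(\pi)=K^{-1}\sum_a\|\hat s_{\mathcal B_a,\psi_a}-s\|^2$. By convexity, $\|\hat s_\pi-s\|^2\le\ell(\pi)$. Expanding the squares gives

$$\ell(\pi)-U(\pi)=\|z\|^2-n+\frac2K\sum_a\sum_{e\in\mathcal B_a}\big\{z_e\psi_a(y_e)-\psi_a'(y_e)\big\}. \tag{15}$$

Apply (11) to the selected plan, with $W=\hat\pi$ and $f_e=\psi_a(s_e+\cdot)/B$. Since $I(z;\hat\pi)\le\log|\Pi|$, the difference $\mathbb E\ell(\hat\pi)-\mathbb EU(\hat\pi)$ is bounded by a remainder of the form in (14).

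For a fixed $\pi$ we have $\mathbb EU(\hat\pi)\le\mathbb EU(\pi)$. By (11) with constant $W$, $\mathbb EU(\pi)\le\mathbb E\ell(\pi)+CBn\Delta$. This proves (14).

Finally, $\psi_a^2+2\psi_a'$ is $4B^2$-Lipschitz. By Theorem 2(b), $\mathbb EU(\pi)$ is within $CB^2n\Delta$ of its value in Gaussian noise. In Gaussian noise (15) has mean zero, so that value is $K^{-1}\sum_a\mathcal R_G(s,\mathcal B_a,\psi_a)$. □

## 6. Non-Gaussian Directions

For strict noise the directions need not be arranged in bases.

**Theorem 5.** *For every $\varepsilon>0$ there are $\mu\in(0,1)$ and $L<\infty$, depending only on $\varepsilon$, such that the following hold for every $n$ and every strict sub-Gaussian white noise $z$ of level one in $\mathbb R^n$.*

*(a) If unit vectors $u_1,\dots,u_N$ satisfy $|\langle u_k,u_l\rangle|\le\mu$ for $k\ne l$, and $d(\langle z,u_k\rangle,\gamma)>\varepsilon$ for all $k$, then $N<Ln$.*

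*(b) There is a set $\mathcal V$ of fewer than $Ln$ unit vectors such that $d(\langle z,u\rangle,\gamma)\le\varepsilon$ for every unit vector $u$ with $|\langle u,v\rangle|\le\mu$ for all $v\in\mathcal V$.*

Independent signs have $n$ orthogonal non-Gaussian directions. Each $v$ has inner product above $\mu$ in absolute value with at most $\mu^{-2}$ of them. Thus, for small $\varepsilon$, the order $n$ is optimal in both parts.

*Proof.* Part (b) follows by taking for $\mathcal V$ a maximal family as in (a). In (a) the matrix $S=\sum_ku_ku_k^T$ may have eigenvalues of very different sizes, and we treat them in groups.

Fix $t_0\ge1$ and an integer $p\ge2$. Constants $C_0$ depend only on $t_0$. Put $R^2=p^{p+1}$, and choose $\Lambda\ge1$ and $\mu\in(0,1)$ so that

$$R^4\exp(t_0^2R^2)\big(2/\Lambda+\sqrt{2\mu}\big)\le1. \tag{16}$$

Let $L=p\Lambda$. We claim that any $N\ge Ln$ unit vectors with $|\langle u_k,u_l\rangle|\le\mu$ for $k\neq l$ satisfy

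$$\frac1N\sum_k\big|\mathbb E\exp(it\langle z,u_k\rangle)-\exp(-t^2/2)\big|\le C_0\,p^{-1/2},\qquad0\le t\le t_0. \tag{17}$$

*Step 1: the groups.* We have $\operatorname{tr}S=N$. Sort the positive eigenvalues into the intervals $[p^a,p^{a+1})$, $a\in\mathbb Z$. For some residue class of $a$ modulo $p$, the eigenvalues in these intervals sum to at most $N/p$. Discard them. Discard also the eigenvalues below $\Lambda$, whose sum is at most $\Lambda n\le N/p$.

The discarded intervals separate the remaining eigenvalues into groups. Number the nonempty groups $1,\dots,q$ from the top down. Let group $j$ have spectral projection $P_j$, rank $n_j$, largest eigenvalue $\lambda_j\ge\Lambda$ and eigenvalue sum $m_j$.

Within a group the eigenvalues differ by a factor of at most $p^p$. For $l<j$, every eigenvalue in group $l$ is at least $p^{j-l}\lambda_j$. Thus $\lambda_jn_j\le p^pm_j$ and $\lambda_jn_l\le p^{l-j}m_l$. With $I_j=n_1+\dots+n_{j-1}+n_j/R^2$, we obtain

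$$\sum_jm_j\le N,\qquad\sum_j\lambda_jI_j\le\frac N{p-1}+\frac Np\le\frac{3N}p. \tag{18}$$

*Step 2: a telescoping sum.* Let $Q_j=P_1+\dots+P_j$, with $Q_0=0$, and let $g_0$ be an independent standard Gaussian vector. Put

$$W_j=Q_j(z+g_0),\qquad M_k^j=\exp\big(it\langle W_j,u_k\rangle+t^2\|Q_ju_k\|^2\big).$$

Lemma 1(c) gives $2I(z;W_j)\le n_1+\dots+n_j$. Also $M_k^0=1$, $|M_k^j|\le C_0$, and

$$|M_k^j-M_k^{j-1}|\le C_0\big(|\langle z+g_0,P_ju_k\rangle|+\|P_ju_k\|^2\big).$$

Consequently

$$\mathbb E\sum_k|M_k^j-M_k^{j-1}|^2\le C_0m_j. \tag{19}$$

Integrating out $g_0$ gives $\mathbb EM_k^q=\exp(t^2\|Q_qu_k\|^2/2)\,\mathbb E\exp(it\langle z,Q_qu_k\rangle)$. Since $\sum_k\|u_k-Q_qu_k\|^2\le2N/p$, inequality (17) will follow from

$$\sum_k|\mathbb EM_k^q-1|\le C_0Np^{-1/2}. \tag{20}$$

Choose constants $c_k$ of modulus one so that the left side of (20) equals $\sum_j\sum_k\operatorname{Re}\,c_k\mathbb E(M_k^j-M_k^{j-1})$. For fixed $j$ write

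$$b_k=P_ju_k,\qquad\xi_k=\langle z,b_k\rangle,\qquad w_k=ic_kM_k^{j-1},\qquad G_{k,r}(x)=\exp(irx+r^2\|b_k\|^2/2)-1 .$$

Integrating out $P_jg_0$ gives $\mathbb E(M_k^j-M_k^{j-1})=\mathbb E[M_k^{j-1}G_{k,t}(\xi_k)]$. By differentiating $G_{k,r}$ in $r$, we find

$$c_k\mathbb E(M_k^j-M_k^{j-1})=t\,\mathbb E(w_k\xi_k)+\int_0^t\mathbb E\Big[w_k\big\{\xi_kG_{k,r}(\xi_k)-\|b_k\|^2G_{k,r}'(\xi_k)\big\}\Big]dr, \tag{21}$$

where the prime is the derivative in $x$.

*Step 3: the integral terms.* Apply (5) with $W=W_{j-1}$, $D=SP_j$ and

$$h_k(x)=C_0^{-1}\operatorname{Re}\Big[w_k\big\{\exp\big(irx+r^2(1+R^2)\|b_k\|^2/2\big)-1\big\}\Big].$$

Then $f_k=C_0^{-1}\operatorname{Re}(w_kG_{k,r})$. For $C_0$ large enough, $|f_k'|\le1$ and $|f_k(x)|\le(|x|+\|b_k\|^2)/2$. The hypotheses therefore hold with $m=m_j$ and $H=\exp(t_0^2R^2/2)$.

By Lemma 4 we may take $T=(2/\Lambda+\sqrt{2\mu})\lambda_jm_j$, so (16) gives $\Gamma\le2\sqrt{\lambda_jm_j}$. By (18) and Cauchy–Schwarz, the real parts of the integrals in (21) contribute in total at most

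$$C_0\sum_j\big(\sqrt{\lambda_jI_jm_j}+\lambda_jI_j\big)\le C_0Np^{-1/2}.$$

*Step 4: the linear terms.* Write $\operatorname{Re}w_k=\operatorname{Re}(ic_k)+\sum_{l<j}\alpha_k^l$, where $\alpha_k^l=\operatorname{Re}[ic_k(M_k^l-M_k^{l-1})]$ is a function of $W_l$. The constant contributes nothing, because $\mathbb Ez=0$. Lemma 1(a) and (19) give

$$\Big|\mathbb E\Big\langle z,\sum_k\alpha_k^lP_ju_k\Big\rangle\Big|\le C_0\sqrt{I_{l+1}\lambda_jm_l}.$$

Since $\sum_{j>l}\sqrt{\lambda_j}\le4\sqrt{\lambda_{l+1}}$, the sum over $l<j$ is at most $C_0\sum_{l<q}\sqrt{\lambda_{l+1}I_{l+1}m_l}$. By (18) this is at most $C_0Np^{-1/2}$. We have proved (20), and hence (17).

*Step 5: the choice of $t_0$ and $p$.* There is $t_0=t_0(\varepsilon)\geq1$ such that every $\xi$ with $\mathbb E\xi^2=1$ and $d(\xi,\gamma)>\varepsilon$ satisfies

$$\int_0^{t_0}|\mathbb E\exp(it\xi)-\exp(-t^2/2)|\,dt>1/t_0 .$$

Otherwise we could take counterexamples for $t_0=1,2,\dots$. Their characteristic functions are 1-Lipschitz, so they would converge pointwise to $\exp(-t^2/2)$. Convergence in law with bounded second moments implies convergence in $d$, a contradiction.

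Choose $p$ with $C_0t_0p^{-1/2}\le1/t_0$. A family as in (a) with $N\ge Ln$ would then contradict the integral of (17) over $[0,t_0]$. □

## 7. Discussion

The rates in Theorems 2 and 3 are logarithmic because Lemma 3 inverts a Gaussian convolution. We do not know whether a power of $\theta$ is possible. The constants in Theorem 5 are free of the dimension but very large.

For fixed $B$, the remainder in (14) is $o(n)$ when $\theta\to0$ and $\log|\Pi|=o(n)$. The inequality is thus informative for risks of order $n$, and it does not replace Theorem 1 for very sparse signals. Its benchmark is an average over incoherent bases. Example 4 shows that the same procedure can fail with a single basis.

The hypotheses on the noise enter only through Lemma 1. Sub-Gaussianity keeps the conditional mean near zero, and strictness keeps the conditional covariance near $\sigma^2\,\mathrm{Id}$. Examples 2 and 3 show that neither hypothesis can simply be dropped.

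## Appendix A. Noise Results

We use the Donsker–Varadhan inequality in the following form. If $F(z,W)$ is integrable and $\mathbb E\exp F(z,w)\le1$ for every fixed $w$, then $\mathbb EF(z,W)\le I(z;W)$. Its use to bound the bias caused by selection follows Russo and Zou [19].

**Lemma 1.** *Let $I(z;W)\le I$.*

*(a) If $z$ is $\tau$-sub-Gaussian, then $\mathbb E\|\mathbb E(z\mid W)\|^2\le2\tau^2I$.*

*(b) Let $z$ be strict sub-Gaussian white noise of level one. Let $A$ be a symmetric matrix depending on $W$, with $-D\preceq A\preceq D$ for a deterministic $D$. If $\lambda=\|D\|$ and $m=\operatorname{tr}D$, then*

$$|\mathbb E(\langle z,Az\rangle-\operatorname{tr}A)|\le6\sqrt{\lambda mI}+8\lambda I .$$

*(c) Let $P$ be an orthogonal projection and $g$ a standard Gaussian vector in its range, independent of $(z,W)$. Then $I(z;W,Pz+Rg)\le I+\mathbb E\|Pz\|^2/(2R^2)$.*

*Proof.* (a) With $b=\mathbb E(z\mid W)$, take $F=(\langle z,b\rangle-\|b\|^2/2)/\tau^2$.

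(b) We may assume $\lambda>0$ and $I>0$. Fix a matrix $Q$ with $0\preceq Q\preceq2D$, and let $0<t\le1/(8\lambda)$. For an independent standard Gaussian vector $g$,

$$\mathbb E\exp(t\langle z,Qz\rangle)=\mathbb E\exp\langle z,(2tQ)^{1/2}g\rangle\le\det(\mathrm{Id}-2tQ)^{-1/2}\le\exp(t\operatorname{tr}Q+8t^2\lambda m).$$

The first inequality is the exponential second moment inequality used in [2, Theorem 4]. The second uses $-\log(1-x)\le x+x^2$ on $[0,1/2]$, and $\operatorname{tr}Q^2\le4\lambda m$.

For $Q=D\pm A$, the Donsker–Varadhan inequality now gives

$$\mathbb E(\langle z,Qz\rangle-\operatorname{tr}Q)\le I/t+8t\lambda m.$$

The contribution of $D$ to the left side vanishes, because $\mathbb Ezz^T=\mathrm{Id}$. This is where strictness is used. Take $t=\min\big(1/(8\lambda),\sqrt{I/(8\lambda m)}\big)$.

(c) By the chain rule, the added information is $I(z;Pz+Rg\mid W)$. This is at most the expected relative entropy of $N(Pz,R^2P)$ with respect to $N(0,R^2P)$, which equals $\mathbb E\|Pz\|^2/(2R^2)$. □

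**Examples:**

1) Toss a fair coin to decide whether $z$ is a standard Gaussian vector or a vector of independent signs. Then (1) holds with $\sigma=1$, but the convex 1-Lipschitz function $n^{-1/2}\|z\|_1$ has variance of order $n$. So (1) implies neither a dimension-free Poincaré inequality nor convex concentration.

2) Let $z=\rho g$, where $g$ is standard Gaussian and, independently, $\rho^2=1\pm a$ with equal probabilities, $0<a<1$. This noise is white and $\sqrt{1+a}$-sub-Gaussian. All its coefficients have the same non-Gaussian law. Thus Theorems 2(b) and 5 fail without strictness.

3) If $n$ is a power of 4, there are $n/2+1$ orthonormal bases of $\mathbb R^n$ with $|\langle e,e'\rangle|=n^{-1/2}$ for vectors in different bases [20]. Take $K\ge4$ of them and let $z=\pm\sqrt n\,e$, with the sign and the library vector $e$ chosen uniformly. Then $z$ is white and $\|z\|^2=n$, so Sudakov's theorem applies. Yet every library coefficient equals $\pm1$ with probability $1-1/K$. The 1-Lipschitz function $(1/2-||x|-1|)_+$ has mean at least $3/8$ under this law, and at most $1/4$ under every centered Gaussian law. Each coefficient is therefore at distance at least $1/8$ from all Gaussian scale mixtures.

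4) Let $s=0$, let $z$ consist of independent signs, and take $K=1$ with the standard basis. Choose smooth compactly supported functions with $\psi_1(\pm1)=0$, $\psi_1'(\pm1)=-1$, $\psi_2(\pm1)=\mp1$ and $\psi_2'(\pm1)=0$. Their scores are $-n$ and $2n$, while their losses are $n$ and $0$. Minimizing the score selects the wrong rule.

## Appendix B. Intermediate Results

The arguments below are standard. They are, in turn, Gaussian interpolation, band-limited deconvolution, and a Bessel inequality for almost orthogonal vectors.

**Lemma 2.** *Let $(U,V)$ be a centered Gaussian pair with $\mathbb EUV=c$. For $C^1$ functions with bounded derivatives,*

$$|\operatorname{Cov}(F(U),G(V))|\le|c|\,\|F'\|_\infty\|G'\|_\infty .$$

*For $C^2$ functions with bounded second derivatives and $\mathbb EF'(U)=0$,*

$$|\operatorname{Cov}(F(U),G(V))|\le\tfrac12c^2\|F''\|_\infty\|G''\|_\infty .$$

*Proof.* Let $V_r=rV+\sqrt{1-r^2}\,V'$, where $V'$ is a copy of $V$ independent of $(U,V)$. Gaussian integration by parts gives

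$$\operatorname{Cov}(F(U),G(V))=c\int_0^1\mathbb E\big[F'(U)G'(V_r)\big]dr .$$

This proves the first bound. If $\mathbb EF'(U)=0$, the integrand is itself a covariance. Apply the first bound to it, noting that $\mathbb EUV_r=rc$. □

**Lemma 3.** *For $R\ge1$ there is a real Schwartz function $\kappa_R$ with the following property. If $f\in\mathcal F$, $h=f*\kappa_R$ and $\tilde f(x)=\mathbb Eh(x+R\gamma)$, then*

$$\tilde f\in\mathcal F,\qquad|f-\tilde f|+|f'-\tilde f'|\le C/R,\qquad|h''|\le C\exp(R^4).$$

*Proof.* Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$. Define $\hat\kappa_R(t)=\hat\kappa(t/R)\exp(R^2t^2/2)$. Then $\tilde f$ is the convolution of $f$ with the density $R\kappa(R\,\cdot)$, which gives the first two assertions.

By dilation, $\|\kappa_R\|_1$ is the $L^1$ norm of the inverse Fourier transform of $\chi(t)=\hat\kappa(t)\exp(R^4t^2/2)$. Cauchy–Schwarz and Plancherel's identity bound this by $C(\|\chi\|_2+\|\chi'\|_2)\le C\exp(R^4)$. Finally, $|h''|\le\|\kappa_R\|_1$. □

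**Lemma 4.** *Let $u_k$ be unit vectors with $|\langle u_k,u_l\rangle|\le\mu$ for $k\ne l$, where $\mu>0$. Let $P$ be an orthogonal projection, $b_k=Pu_k$ and $D=\sum_kb_kb_k^T$. Then*

$$\sum_{k,l}|\langle b_k,b_l\rangle|^3\le2\operatorname{tr}D+\sqrt{2\mu}\,\operatorname{tr}D^2 .$$

*Proof.* Fix $k$ and put $a_l=\langle b_k,b_l\rangle=\langle b_k,u_l\rangle$. Let $\sum'$ run over the indices with $|a_l|>\sqrt{2\mu}$, and let $X=\sum'a_l^2$. Then $\sum'|a_l|\le X/\sqrt{2\mu}$, so

$$X^2=\Big\langle b_k,{\sum}'a_lu_l\Big\rangle^2\le\|b_k\|^2\Big(X+\mu\big({\sum}'|a_l|\big)^2\Big)\le\|b_k\|^2X+\frac{X^2}2 .$$

Hence $\sum'|a_l|^3\le X\le2\|b_k\|^2$. The other indices contribute at most $\sqrt{2\mu}\sum_la_l^2$. Summing over $k$ gives the result. □
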